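\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}

\newcommand{\sE}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
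\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the regret bound for continuous-time episodic
reinforcement learning with linear-convex models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We give a short proof of the theorem of Szpruch, Treetanthiploet and Zhang
[arXiv:2112.10264] on the regret of phased exploration and greedy exploitation
for linear diffusions with unknown drift and convex costs. The assumptions and
the algorithm are unchanged, and we obtain both the high probability bound,
uniformly in the number $N$ of episodes, and the bound in expectation. The proof
estimates one scalar exponential moment at each fixed parameter value and
integrates it over the parameter. It needs no concentration inequality for the
empirical Gram matrix, no conditional Orlicz norms, no transportation inequality
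and no burn-in period. In the self-exploration case, the same estimate improves
the expected regret from $\cO((\ln N)^2)$ to $\cO(\ln N)$. An independent
appendix shows that the performance gap is quadratic for all the convex costs
under consideration, smooth or not.

\medskip
\noindent\textbf{Key words.}
Continuous-time reinforcement learning, linear-convex, regret, exponential
martingale, method of mixtures, quadratic performance gap

\medskip
\noindent\textbf{AMS subject classifications.} 68Q32, 93E35, 62M05

\section{Introduction}

An agent who controls a system with unknown coefficients pays for learning in
two ways. Episodes spent on exploration are played suboptimally, and the
remaining episodes are optimised for a model that is only an estimate. Szpruch,
Treetanthiploet and Zhang \cite{STZ} showed how to balance these two costs for
linear diffusions with convex objectives. In this work we give a simpler proof
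of their main result, \cite[Theorem 3.7]{STZ}. We first recall the control
problem with known coefficients, and then explain the idea of the proof.

\subsection{Linear-convex control problem with known parameter}

Fix $T>0$ and $x_0\in\sR^d$, and let $W$ be a $d$-dimensional Brownian motion.
For $\theta=(A,B)\in\sR^{d\times(d+p)}$, put
\[
V^\star(\theta)=\inf_\alpha\sE\bigg[\int_0^Tf(t,X_t,\alpha_t)\dd t+g(X_T)\bigg],
\qquad \mathrm{d}X_t=(AX_t+B\alpha_t)\dd t+\mathrm{d}W_t,\quad X_0=x_0,
\]
where $\alpha$ ranges over the square integrable $\sR^p$-valued processes that
are progressively measurable for the filtration of $W$. The costs are those of
\cite{GHZ,STZ}.

\begin{Assumption}\label{H:lc}
\begin{enumerate}[(1)]
\item $f(t,x,a)=f_0(t,x,a)+h(a)$, where $h:\sR^p\to\sR\cup\{\infty\}$ is proper,
convex and lower semicontinuous. The real function $f_0$ is measurable, convex
in $a$ and differentiable in $(x,a)$. Its derivative is Lipschitz in $(x,a)$
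uniformly in $t$, and $f_0(\cdot,0,0)$ and $\partial_{(x,a)}f_0(\cdot,0,0)$ are
bounded.
\item For some $\lambda>0$ and all $t$, the map
$(x,a)\mapsto f(t,x,a)-\frac\lambda2|a|^2$ is convex.
\item $g:\sR^d\to\sR$ is convex and has a Lipschitz gradient.
\end{enumerate}
\end{Assumption}

Let $\cV_L$ be the set of measurable $\psi:[0,T]\times\sR^d\to\sR^p$ such that,
for every $t$, $|\psi(t,0)|\le L$ and $\psi(t,\cdot)$ is $L$-Lipschitz. A
feedback control $\psi\in\cV_L$ generates the dynamics
\begin{equation}\label{eq:loop}
\mathrm{d}X_t=\theta Z_t\dd t+\mathrm{d}W_t,\quad X_0=x_0,\qquad
Z_t=\begin{pmatrix}X_t\\ \psi(t,X_t)\end{pmatrix}.
\end{equation}
Its cost and the information that it yields are measured by
\[
J(\psi;\theta)=\sE\bigg[\int_0^Tf(t,X_t,\psi(t,X_t))\dd t+g(X_T)\bigg],\qquad
\Lambda_{\min}(\psi,\theta)=\min_{|v|=1}\sE\int_0^T|v^\top Z_t|^2\dd t .
\]

The greedy policies of the learning algorithm are supplied by the following
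result of Guo, Hu and Zhang \cite[Theorems 2.5 and 2.6, Lemma 2.8]{GHZ}. It
concerns only the problem with known parameter, and \cite{STZ} also quotes it
without proof.

\begin{Proposition}\label{prop:GHZ}
Suppose (H.\ref{H:lc}) holds. There are feedback controls $\psi_\theta$,
$\theta\in\sR^{d\times(d+p)}$, with $J(\psi_\theta;\theta)=V^\star(\theta)$. For
each bounded set of parameters there is a constant $L$ such that, for all
$\theta,\theta'$ in this set and all $(t,x)$,
\[
\psi_\theta\in\cV_L,\quad
|f(t,x,\psi_\theta(t,x))|\le L(1+|x|^2),\quad
|\psi_\theta(t,x)-\psi_{\theta'}(t,x)|\le L(1+|x|)|\theta-\theta'|.
\]
\end{Proposition}

\subsection{Idea of the proof and our contributions}

\paragraph{The original proof.}
The algorithm of \cite{STZ} estimates the true parameter $\bth$ from all past
trajectories. These depend on each other through the policies, which is the
main difficulty. In \cite{STZ}, a self-normalised inequality reduces the error
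of the estimate $\hat\bth_m$ to two tail bounds for the empirical Gram matrix
$G_m$: an upper bound for its determinant and a lower bound for its smallest
eigenvalue. These are derived from a calculus of conditional Orlicz norms, the
transportation inequality of \cite{DGW} extended to random coefficients, and a
martingale Bernstein inequality. The eigenvalue bound applies only after a
burn-in period that depends on the confidence level and has to be carried
through the regret analysis. Eleven auxiliary statements are involved, namely
3.2, 4.1--4.7 and 6.1--6.3 of \cite{STZ}.

\paragraph{One parameter value at a time.}
Fix a deterministic matrix $u$ and compare the models $\bth+u$ and $\bth$. This
is a scalar problem. Each exploration episode shrinks an exponential moment
attached to their likelihood ratio by a factor $e^{-c(1\wedge|u|^2)}$, and the
other episodes cannot increase it, however their policies are chosen. As a
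function of $u$, the exponent is a quadratic whose maximum, once the
regularisation is included, lies at $(\hat\bth_m-\bth)/2$. Integrating over $u$
therefore bounds the Euclidean error directly. If $k$ of the first $m$ episodes
explore, we get
\begin{equation}\label{eq:intro}
\sE\exp\big(ck(1\wedge|\hat\bth_m-\bth|^2)\big)\le Cm/k .
\end{equation}
The only bound on the size of $G_m$ that enters is $\sE[\tr G_m]\le Cm$.

\paragraph{Contributions.}
\begin{itemize}
\item We prove \cite[Theorem 3.7]{STZ} in full from \eqref{eq:intro} and two
short lemmas (Theorem \ref{thm:regret}). The complete argument is in Sections
\ref{sec:est} and \ref{sec:regret}. Apart from Proposition \ref{prop:GHZ} and
elementary inequalities, it uses three textbook facts: the maximum of Brownian
motion has Gaussian tails, Wiener measure has full support, and a nonnegative
local martingale is a supermartingale.
\item Taking $k=m$ in \eqref{eq:intro} gives \cite[Theorem 3.8]{STZ}, on
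self-exploration, with a smaller power of $\ln N$ (Theorem \ref{thm:self}).
\item Both theorems depend on an exponent $r\in(0,1]$ in the performance gap. We
show that (H.\ref{H:lc}) always allows $r=1$ (Proposition \ref{prop:gap}). This
supplement is not used in the proofs of the theorems.
\end{itemize}

\subsection{Related works}

The framework, the algorithm, the decomposition of the regret, the identity
\eqref{eq:normal} and the statement of Lemma \ref{lem:explore} come from
\cite{STZ}. The phased scheme originates in work on linear bandits \cite{RT}.
Episodic regret under self-exploration was studied in \cite{BGHZ,GHZ}, and under
randomised exploration in \cite{STZ2}. More recently, \cite{BHX} obtained a high
probability regret $\cO(\ln N\ln\ln N)$ for a fitted-Q algorithm on Euler
discretisations, under smoothness and exploration conditions. We do not know of
an earlier simplification of the proof in \cite{STZ}.

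The ideas behind \eqref{eq:intro} have a long history in statistics. Deducing
the concentration of an estimator from pointwise bounds on likelihood ratios is
the method of Ibragimov and Has'minskii \cite{IH}. For diffusions, such bounds
are commonly obtained by the Cauchy--Schwarz step in \eqref{eq:point} below; see
\cite{Kut}. The closest general results that we know are those of Golubev and
Spokoiny \cite{GS}, who weight the likelihood by a fraction of its rate
function, as we do, and control the supremum through local entropy. Related
Hellinger arguments appear in \cite{Zhang,SZZMT}. Integrating an exponential
martingale over its parameter is the method of mixtures \cite{dKL,APS}, which
\cite[Lemma 4.5]{STZ} uses for the self-normalised inequality. Oliveira
\cite{Oli} bounds the smallest eigenvalue of an i.i.d.\ sum by averaging scalar
Laplace transforms against a Gaussian measure. Our simplification is to put the
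effect of exploration inside the mixture, so that one integral replaces the
self-normalised inequality and both tail bounds for $G_m$.

Under (H.\ref{H:lc}), the performance gap was shown to hold with $r=1/2$ in
\cite{GHZ}, and with $r=1$ when $h=0$ in \cite[Theorem 3.5]{STZ}. Our appendix
adds a subgradient inequality to the proof of the latter result. First-order
optimality of the greedy action is used in a similar way, in discrete time, in
\cite[Corollary 2.4]{BHX}. The entropy-regularised result
\cite[Theorem 3.6]{STZ} also allows costs that violate (H.\ref{H:lc}). Those
costs are outside the hypotheses of the regret theorem, and we do not treat
them.

\paragraph{Notation:}
For vectors and matrices, $\la u,v\ra=\tr(uv^\top)$ and $|u|^2=\la u,u\ra$. We
write $a\wedge b=\min(a,b)$. Constants $c,C>0$ depend only on the data of the
problem and the inputs of the algorithm, never on $u$, $k$, $m$, $N$ or $\delta$.
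The value of $C$ may change from line to line.

\section{The probabilistic framework for episodic learning}

As in \cite{STZ}, the unknown parameter is a random variable $\bth$ with values
in a set $\Theta$. Its law is arbitrary and may be a point mass.

\begin{Assumption}\label{H:bound}
The set $\Theta\subset\sR^{d\times(d+p)}$ is nonempty, measurable and bounded.
\end{Assumption}

Let $W^1,W^2,\dots$ be $d$-dimensional Brownian motions on $[0,T]$, independent
of each other and of $\bth$. In episode $m$ the agent uses a random Lipschitz
feedback control $\Psi_m$. We denote by $(X^m,Z^m)$ the solution of
\eqref{eq:loop} with $(\bth,\Psi_m,W^m)$ in place of $(\theta,\psi,W)$. Let
\[
\cG_m=\sigma(X^1,\dots,X^m),\qquad \cF_m=\sigma(\bth,W^1,\dots,W^m),\qquad m\ge0,
\]
both completed. The sequence $\bPsi=(\Psi_m)_{m\in\sN}$ is a \emph{learning
algorithm} if each $\Psi_m$ is
$\cG_{m-1}\otimes\mathcal B([0,T]\times\sR^d)$-measurable. In that case
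$\cG_m\subset\cF_m$. We write $\bPsi\in\cU_L$ if moreover every realisation of
every $\Psi_m$ lies in $\cV_L$. The realised cost and the regret are
\[
\ell_m=\int_0^Tf(t,X^m_t,\Psi_m(t,X^m_t))\dd t+g(X^m_T),\qquad
\cR(N)=\sum_{m=1}^N\big(\ell_m-V^\star(\bth)\big).
\]
Given $\cF_{m-1}$, the pair $(\bth,\Psi_m)$ is fixed and $W^m$ is still a
Brownian motion. Hence, for $u\in\sR^{d\times(d+p)}$,
\begin{equation}\label{eq:freeze}
\sE[\ell_m\mid\cF_{m-1}]=J(\Psi_m;\bth),\qquad
\sE\bigg[\int_0^T|uZ^m_t|^2\dd t\,\bigg|\,\cF_{m-1}\bigg]
\ge\Lambda_{\min}(\Psi_m,\bth)\,|u|^2 .
\end{equation}

\section{Phase-based algorithm and main results}

\subsection{Parameter estimation}

Fix $\hat\theta_0\in\sR^{d\times(d+p)}$ and a symmetric positive definite matrix
$V_0$ of size $d+p$. The estimator of \cite{STZ}, which is the posterior mode
for a Gaussian prior, is
\begin{equation}\label{eq:estimator}
\hat\bth_m=\bigg(\hat\theta_0V_0^{-1}
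+\sum_{n=1}^m\int_0^T\mathrm{d}X^n_t\,(Z^n_t)^\top\bigg)G_m^{-1},\qquad
G_m=V_0^{-1}+\sum_{n=1}^m\int_0^TZ^n_t(Z^n_t)^\top\dd t .
\end{equation}
Both quantities are $\cG_m$-measurable.\footnote{Replace $Z^n$ on each interval
of a dyadic partition by its mean over the preceding interval, and by zero on
the first. These step processes converge to $Z^n$ in $L^2([0,T])$ pathwise. So
their integrals against $X^n$, which are functions of the observations, converge
in probability to the stochastic integral.}
The following estimate is the core of the paper.

\begin{Theorem}\label{thm:est}
Suppose (H.\ref{H:bound}) holds, and let $L,\lambda_0>0$. There are $c,C>0$ with
the following property. Let $\bPsi\in\cU_L$ and $1\le k\le m$, and let
$I\subset\{1,\dots,m\}$ be a deterministic set of $k$ episodes such that
$\Lambda_{\min}(\Psi_n,\bth)\ge\lambda_0$ a.s.\ for all $n\in I$. Then
\[
\sE\exp\big(ck(1\wedge|\hat\bth_m-\bth|^2)\big)\le Cm/k .
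\]
\end{Theorem}

The proof is given in Section \ref{sec:est}.

\subsection{Structural assumptions}

The remaining two hypotheses of \cite{STZ} provide an exploration policy and
bound the loss from optimising a wrong model.

\begin{Assumption}\label{H:explore}
There are $L_e\ge0$ and $\psi^e\in\cV_{L_e}$ such that
\begin{enumerate}[(1)]
\item the $d+p$ components of $(t,x)\mapsto(x,\psi^e(t,x))$ are linearly
independent modulo Lebesgue null subsets of $[0,T]\times\sR^d$;
\item $|f(t,x,\psi^e(t,x))|\le L_e(1+|x|^2)$ for all $(t,x)$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{H:gap}
There are $L_\Theta,\beta>0$ and $r\in(0,1]$ such that
\[
|J(\psi_{\theta'};\theta)-J(\psi_\theta;\theta)|\le L_\Theta|\theta'-\theta|^{2r}
\qquad\text{whenever }\theta\in\Theta\text{ and }|\theta'-\theta|\le\beta .
\]
\end{Assumption}

We prove the regret bounds for every $r$, because the algorithm depends on $r$.
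The best exponent is, however, always available, as we show in Appendix
\ref{sec:gap}.

\begin{Proposition}\label{prop:gap}
Suppose (H.\ref{H:lc}) and (H.\ref{H:bound}) hold. Then for every $\beta>0$,
(H.\ref{H:gap}) holds with $r=1$ and some $L_\Theta$.
\end{Proposition}

\subsection{The algorithm and its regret bound}

A \emph{truncation function} is a measurable map
$(\theta,V)\mapsto\rho(\theta,V)\in\sR^{d\times(d+p)}$ with bounded range $\cK$,
such that $\operatorname{cl}(\Theta)\subset\operatorname{int}(\cK)$ and
$\rho(\theta,V)=\theta$ whenever $\theta\in\cK$. Put
$\tilde\bth_m=\rho(\hat\bth_m,G_m^{-1})$.

\begin{Algorithm}[Phased Exploration and Greedy Exploitation \cite{STZ}]
\label{alg}
The inputs are $\hat\theta_0$, $V_0$, $\rho$ and a schedule
$\mathfrak m:\sN\to\sN$. Cycle $k=1,2,\dots$ has two phases.
\begin{enumerate}[(1)]
\item Play $\psi^e$ for one episode. If this is episode $m$, set
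$\bar\bth=\tilde\bth_m$.
\item Play $\psi_{\bar\bth}$ for $\mathfrak m(k)$ episodes. In the optional
variant, reset $\bar\bth$ to the current truncated estimate after each of them.
\end{enumerate}
\end{Algorithm}

By Proposition \ref{prop:GHZ}, $\psi_\theta(t,x)$ is jointly measurable, and
Algorithm \ref{alg} belongs to $\cU_L$ for some $L$. We can now state the main
result. It holds for both variants, with any $\hat\theta_0$, $V_0$ and $\rho$.

\begin{Theorem}\label{thm:regret}
Suppose (H.\ref{H:lc})--(H.\ref{H:gap}) hold, and run Algorithm \ref{alg} with
$\mathfrak m(k)=\lfloor k^r\rfloor$. There is a constant $C$ such that for every
$\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\cR(N)\le C\Big(N^{\frac1{1+r}}\big(\ln\tfrac N\delta\big)^r+\ln\tfrac N\delta\Big)
\qquad\text{for all }N\ge2 .
\end{equation}
Moreover, $\sE[\cR(N)]\le CN^{\frac1{1+r}}(\ln N)^r$ for all $N\ge2$.
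\end{Theorem}

We have $(a+b)^r\le a^r+b^r$ and $b\le1+b^{1+r}$ for $a,b\ge0$, and
$1+\ln N\le CN^{\frac1{1+r}}(\ln N)^r$ for $N\ge2$. So \eqref{eq:main} implies
the bound in the form stated in \cite[Theorem 3.7]{STZ}:
\[
\cR(N)\le C\Big(N^{\frac1{1+r}}\big((\ln N)^r+(\ln\tfrac1\delta)^r\big)
+(\ln\tfrac1\delta)^{1+r}\Big)\qquad\text{for all }N\ge2 .
\]

When the greedy policies also explore, the cycles can be longer.

\begin{Theorem}\label{thm:self}
Suppose (H.\ref{H:lc})--(H.\ref{H:gap}) hold and
$\inf\{\Lambda_{\min}(\psi_{\theta'},\theta):\theta\in\Theta,\ \theta'\in\cK\}>0$.
Run Algorithm \ref{alg} with $\mathfrak m(k)=2^k$. There is a constant $C$ such
that for all $N\ge2$,
\[
\sE[\cR(N)]\le\begin{cases}CN^{1-r},&r<1,\\ C\ln N,&r=1.\end{cases}
\]
\end{Theorem}

The corresponding bounds in \cite[Theorem 3.8]{STZ} are $CN^{1-r}(\ln N)^r$ and
$C(\ln N)^2$. Both theorems are proved in Section \ref{sec:regret}.

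\section{Proof of Theorem \ref{thm:est}}\label{sec:est}

Because the noise is additive, each episode is dominated pathwise by one of the
i.i.d.\ variables
\[
\xi_m=1+\sup_{t\le T}|W^m_t|^2 .
\]

\begin{Lemma}\label{lem:episode}
Suppose (H.\ref{H:bound}) holds, and let $\bPsi\in\cU_L$.
\begin{enumerate}[(1)]
\item For all $m$ and $t$, $|X^m_t|^2\le|Z^m_t|^2\le C\xi_m$.
\item For each $C_0>0$ there are $s_0,C_1>0$ such that, for all $m$ and every
random variable $D$ with $|D|\le C_0\xi_m$,
\[
\sE[e^{sD}\mid\cF_{m-1}]\le\exp\big(s\,\sE[D\mid\cF_{m-1}]+C_1s^2\big),
\qquad|s|\le s_0 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $|Z^m_t|\le C(1+|X^m_t|)$, and hence
$|X^m_t|\le|x_0|+C\int_0^t(1+|X^m_s|)\dd s+|W^m_t|$. Gronwall's inequality gives
(1). By the reflection principle, $\xi_1$ has an exponential tail, so
$C_1:=\sE[(C_0\xi_1)^2e^{s_0C_0\xi_1}]$ is finite for small $s_0>0$. For (2),
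take conditional expectations in $e^{sD}\le1+sD+s^2D^2e^{|sD|}$, and use the
independence of $\xi_m$ from $\cF_{m-1}$ and the inequality $1+x\le e^x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Write $\Delta=\hat\bth_m-\bth$, $G=G_m$, $\tau=\tr G$ and $q=d(d+p)$. By Lemma
\ref{lem:episode}(1), $\sE[\tau]\le Cm$. For $u\in\sR^{d\times(d+p)}\cong\sR^q$,
put
\[
Q(u)=\sum_{n=1}^m\int_0^T|uZ^n_t|^2\dd t,\qquad
S=\sum_{n=1}^m\int_0^T\mathrm{d}W^n_t\,(Z^n_t)^\top .
\]
From \eqref{eq:estimator} and $\mathrm{d}X^n_t=\bth Z^n_t\dd t+\mathrm{d}W^n_t$,
\begin{equation}\label{eq:normal}
\Delta G=S+(\hat\theta_0-\bth)V_0^{-1},\qquad
\la u,uG\ra=Q(u)+\la u,uV_0^{-1}\ra .
\end{equation}

\emph{Step 1: a fixed $u$.}
Let $u\ne0$ and $D_n=|u|^{-2}\int_0^T|uZ^n_t|^2\dd t$. Then
$0\le D_n\le C_0\xi_n$, with $C_0$ independent of $u$, and
$\sE[D_n\mid\cF_{n-1}]\ge\lambda_0$ for $n\in I$ by \eqref{eq:freeze}. Take
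$s_0,C_1$ from Lemma \ref{lem:episode}(2), and set
\[
\eps=\min\{\tfrac12,\,s_0,\,\lambda_0/(2C_1)\},\qquad
s=\eps(1\wedge|u|^2),\qquad\gamma=\eps\lambda_0/8 .
\]
For $n\in I$ the lemma gives
$\sE[e^{-sD_n}\mid\cF_{n-1}]\le e^{-s\lambda_0+C_1s^2}\le e^{-s\lambda_0/2}$.
Since $Q(u)/2\ge s\sum_{n\in I}D_n$, successive conditioning yields
$\sE[e^{-Q(u)/2}]\le e^{-4\gamma k(1\wedge|u|^2)}$.

Next, $e^{\la u,S\ra-Q(u)/2}$ is the product over $n\le m$ of the stochastic
exponentials of $\int\la uZ^n_t,\mathrm{d}W^n_t\ra$ at time $T$. The $n$-th
factor has mean at most one given $\cF_{n-1}$, so the product has mean at most
one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
\sE\big[e^{(\la u,S\ra-Q(u))/2}\big]
\le\sE\big[e^{\la u,S\ra-Q(u)/2}\big]^{1/2}\,\sE\big[e^{-Q(u)/2}\big]^{1/2}
\le e^{-2\gamma k(1\wedge|u|^2)} .
\end{equation}

\emph{Step 2: completing the square.}
The eigenvalues of $G$ lie in $(0,\tau]$. By \eqref{eq:normal}, the boundedness
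of $\Theta$ and the positive definiteness of $V_0^{-1}$, there is a constant
$\nu>0$ such that
\[
-\tau\big|u-\tfrac\Delta2\big|^2
\le-\big\la u-\tfrac\Delta2,(u-\tfrac\Delta2)G\big\ra
\le\la u,\Delta G\ra-\la u,uG\ra
\le\la u,S\ra-Q(u)+C-2\nu|u|^2 .
\]
Together with \eqref{eq:point}, this gives
\begin{equation}\label{eq:bump}
\sE\big[e^{-\tau|u-\Delta/2|^2/2}\big]\le Ce^{-\nu|u|^2-2\gamma k(1\wedge|u|^2)} .
\end{equation}

\emph{Step 3: integrating over $u$.}
Multiply \eqref{eq:bump} by $e^{\gamma k(1\wedge|u|^2)}$ and integrate. By
Tonelli's theorem,
\[
\sE\int_{\sR^q}e^{\gamma k(1\wedge|u|^2)}\,e^{-\tau|u-\Delta/2|^2/2}\dd u
\le C\int_{\sR^q}e^{-\nu|u|^2}\big(e^{-\gamma k|u|^2}+e^{-\gamma k}\big)\dd u
\le Ck^{-q/2}.
\]
On the set $\{u:\la u-\Delta/2,\Delta\ra\ge0\}$ we have $|u|\ge|\Delta|/2$. By
symmetry, the integral of $e^{-\tau|u-\Delta/2|^2/2}$ over this set is at least
$\frac12(2\pi/\tau)^{q/2}$. Hence
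\[
\sE\big[(k/\tau)^{q/2}\,e^{\gamma k(1\wedge|\Delta|^2)/4}\big]\le C .
\]
Let $c=\gamma/(4+2q)$ and $Y=e^{ck(1\wedge|\Delta|^2)}$, so that the last
exponential is $Y^{1+q/2}$. Distinguishing the cases $Y\le\tau/k$ and
$Y>\tau/k$, we see that $Y\le\tau/k+(k/\tau)^{q/2}Y^{1+q/2}$. Therefore
$\sE[Y]\le Cm/k+C\le Cm/k$.
\end{proof}

\section{Proofs of Theorems \ref{thm:regret} and \ref{thm:self}}
\label{sec:regret}

We first check that Theorem \ref{thm:est} applies to the exploration episodes.

\begin{Lemma}\label{lem:explore}
Suppose (H.\ref{H:bound}) and (H.\ref{H:explore}) hold. Then
$\inf_{\theta\in\Theta}\Lambda_{\min}(\psi^e,\theta)>0$.
\end{Lemma}

\begin{proof}
Let $z(t,x)=(x,\psi^e(t,x))\in\sR^{d+p}$. For a continuous path $w$ with
$w_0=0$, put
\[
F(\theta,v,w)=\int_0^T|v^\top z(t,x_t)|^2\dd t,\qquad\text{where}\quad
x_t=x_0+\int_0^t\theta z(s,x_s)\dd s+w_t .
\]
By Gronwall's inequality, $F$ is continuous, with the supremum norm on $w$. By
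Fatou's lemma, $\sE[F(\theta,v,W)]$ is lower semicontinuous in $(\theta,v)$, so
it attains its minimum on $\operatorname{cl}(\Theta)\times\{|v|=1\}$. It
suffices to show that this minimum is positive.

Suppose that it is zero, and is attained at $(\theta,v)$. Since Wiener measure
has full support, $F(\theta,v,w)=0$ for every $w$. Each straight line
$x_t=x_0+ty$ arises from some $w$, found by solving the above equation for $w$.
So for every $y\in\sR^d$, $v^\top z(t,x_0+ty)=0$ for almost every $t$. Fubini's
theorem and the substitution $x=x_0+ty$ give $v^\top z(t,x)=0$ for almost every
$(t,x)$, contradicting (H.\ref{H:explore}).
\end{proof}

\paragraph{Decomposition of the regret.}
Consider Algorithm \ref{alg} with any schedule. It uses only the policies
$\psi^e$ and $\psi_{\theta'}$, $\theta'\in\cK$. By Proposition \ref{prop:GHZ},
(H.\ref{H:lc}) and (H.\ref{H:explore}), each such policy $\psi$ satisfies
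$|f(t,x,\psi(t,x))|+|g(x)|\le C(1+|x|^2)$. The pathwise estimate of Lemma
\ref{lem:episode}(1) then gives $|\ell_m|\le C\xi_m$, and likewise
$|J(\psi;\theta)|\le C$ for these $\psi$ and all $\theta\in\Theta$. In
particular, $|V^\star(\bth)|\le C$.

Put $e_m=1\wedge|\hat\bth_m-\bth|^2$. We claim that for all $m$,
\begin{equation}\label{eq:loss}
J(\psi_{\tilde\bth_m};\bth)-V^\star(\bth)\le Ce_m^r .
\end{equation}
Indeed, choose $\eta\in(0,1\wedge\beta]$ such that $\cK$ contains the closed
$\eta$-neighbourhood of $\Theta$. If $|\hat\bth_m-\bth|\le\eta$, then
$\tilde\bth_m=\hat\bth_m$ and (H.\ref{H:gap}) applies. Otherwise $e_m\ge\eta^2$,
while the left-hand side of \eqref{eq:loss} is bounded.

Let $\cE$ be the set of exploration episodes and let
$\kappa(m)=|\cE\cap[1,m]|$, so that episode $m$ belongs to cycle $\kappa(m)$. A
greedy episode $n\notin\cE$ uses the estimate $\tilde\bth_{j(n)}$, where $j(n)<n$
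is an episode of the same cycle. In both variants of the algorithm, $\cE$,
$\kappa$ and $j$ are deterministic. By \eqref{eq:loss},
\begin{equation}\label{eq:decomp}
\cR(N)\le M_N+C\kappa(N)+C\sum_{n\le N,\ n\notin\cE}e_{j(n)}^r,\qquad
M_N:=\sum_{n=1}^N\big(\ell_n-J(\Psi_n;\bth)\big).
\end{equation}
By \eqref{eq:freeze}, $M$ is an $(\cF_n)$-martingale with mean zero. Its $n$-th
increment is at most $C\xi_n$ in absolute value.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
Put $\iota_m=\ln(2m/\delta)\ge\ln2$, and note that
$\sum_{m\ge1}e^{-2\iota_m}=\delta^2\pi^2/24<\delta/2$. By Lemma
\ref{lem:explore} and Theorem \ref{thm:est} with $I=\cE\cap[1,m]$, and by
iterating Lemma \ref{lem:episode}(2), we have for all $m$
\begin{equation}\label{eq:two}
\sE\big[e^{c\kappa(m)e_m}\big]\le Cm,\qquad
\sE\big[e^{sM_m}\big]\le e^{C_1s^2m}\quad(0<s\le s_0).
\end{equation}
By Markov's inequality, each of the events
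\[
\{c\kappa(m)e_m>\ln(Cm)+2\iota_m\},\qquad\{M_m>C_1sm+2\iota_m/s\}
\]
has probability at most $e^{-2\iota_m}$. Take $s=s_0(1\wedge\sqrt{\iota_m/m})$
and sum over $m$. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
e_m\le C\iota_m/\kappa(m)\quad\text{and}\quad
M_m\le C(\sqrt{m\iota_m}+\iota_m)\qquad\text{for all }m\ge1 .
\end{equation}

Fix $N\ge2$ and write $K=\kappa(N)$ and $\iota=\iota_N$, so that
$1\le\iota\le2\ln(N/\delta)$. Cycle $k$ has at least $k^r$ episodes, and hence
$N\ge\sum_{k<K}k^r\ge(K-1)^{1+r}/2$. Thus $K\le CN^{1/(1+r)}$. Cycle $k$ has at
most $k^r$ greedy episodes $n$, and $\kappa(j(n))=k$ for each of them. So on the
event \eqref{eq:good}, inequality \eqref{eq:decomp} gives
\[
\cR(N)\le C\bigg(\sqrt{N\iota}+\iota+K+\sum_{k=1}^Kk^r\Big(\frac\iota k\Big)^r\bigg)
\le C\Big(\sqrt{N\iota}+\iota+N^{\frac1{1+r}}\iota^r\Big).
\]
This proves \eqref{eq:main}, because
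\[
\sqrt{N\iota}\le\sqrt N\,\iota^{\frac{1+r^2}2}
=\big(N^{\frac1{1+r}}\iota^r\big)^{\frac{1+r}2}\,\iota^{\frac{1-r}2}
\le N^{\frac1{1+r}}\iota^r+\iota .
\]

Finally, \eqref{eq:two} and Jensen's inequality give
$\sE[e_m^r]\le(\sE[e_m])^r\le C\big((\ln N)/\kappa(m)\big)^r$ for $m\le N$.
Taking expectations in \eqref{eq:decomp} and summing in the same way yields
$\sE[\cR(N)]\le CK(\ln N)^r\le CN^{\frac1{1+r}}(\ln N)^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:self}]
By the additional hypothesis and Lemma \ref{lem:explore}, Theorem \ref{thm:est}
applies with $I=\{1,\dots,m\}$. Jensen's inequality then gives
$\sE[e_m^r]\le Cm^{-r}$. Cycle $k$ starts with episode $2^k+k-2\ge2^{k-1}$. Thus
$\kappa(N)\le1+\log_2N$, and $j(n)\ge2^{k-1}$ for each of the $2^k$ greedy
episodes $n$ of cycle $k$. Taking expectations in \eqref{eq:decomp}, we get
\[
\sE[\cR(N)]\le C\sum_{1\le k\le1+\log_2N}\big(1+2^{(1-r)k}\big),
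\]
which is at most $CN^{1-r}$ if $r<1$, and at most $C\ln N$ if $r=1$.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:gap}}\label{sec:gap}

Here we also use the construction of $\psi_\theta$ by the maximum principle
\cite[Proposition 2.4, Theorem 2.5 and its proof]{GHZ}. Under (H.\ref{H:lc}),
for each $\theta=(A,B)$ there is a measurable
$y_\theta:[0,T]\times\sR^d\to\sR^d$ with the following properties.
\begin{enumerate}[(i)]
\item $\psi_\theta(t,x)$ minimises $a\mapsto f(t,x,a)+\la B^\top y_\theta(t,x),a\ra$.
\item Let $(X,Z)$ solve \eqref{eq:loop} with $\psi=\psi_\theta$ on $[t,T]$,
started from $X_t=x$. Then $Y_s=y_\theta(s,X_s)$ satisfies, for some square
integrable process $\zeta$,
\[
\mathrm{d}Y_s=-\big(A^\top Y_s+\partial_xf_0(s,Z_s)\big)\dd s+\zeta_s\dd W_s,
\qquad Y_T=\nabla g(X_T).
\]
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Let $\theta=(A,B)\in\Theta$ and $\theta'=(A',B')$, with
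$\eps=|\theta'-\theta|\le\beta$. Put $\xi=1+\sup_{t\le T}|W_t|^2$.

\emph{Step 1: stability.}
Let $(X,Z)$ be as in (ii). Let $(X',Z')$ solve \eqref{eq:loop} from $X'_t=x'$,
with the same noise, with feedback $\psi_{\theta'}$, and with drift parameter
either $\theta$ or $\theta'$. Proposition \ref{prop:GHZ} and Gronwall's
inequality give, for $s\in[t,T]$,
\begin{equation}\label{eq:stabZ}
|Z_s|\le C(|x|+\sqrt\xi),\qquad
|Z'_s-Z_s|\le C\big(|x'-x|+\eps(|x|+\sqrt\xi)\big).
\end{equation}
Solving the linear equation in (ii), we find
\[
y_\theta(t,x)=\sE\bigg[e^{(T-t)A^\top}\nabla g(X_T)
+\int_t^Te^{(s-t)A^\top}\partial_xf_0(s,Z_s)\dd s\bigg].
\]
Since $\nabla g$ and $\partial_xf_0$ are Lipschitz, \eqref{eq:stabZ} with drift
parameter $\theta'$ shows that
\begin{equation}\label{eq:staby}
|y_\theta(t,x)|\le C(1+|x|),\qquad
|y_{\theta'}(t,x')-y_\theta(t,x)|\le C\big(|x'-x|+\eps(1+|x|)\big).
\end{equation}

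\emph{Step 2: the nonsmooth term.}
From now on, $Z=(X,\alpha)$ and $Z'=(X',\alpha')$ solve \eqref{eq:loop} on
$[0,T]$ from $x_0$, both with drift parameter $\theta$, and with feedbacks
$\psi_\theta$ and $\psi_{\theta'}$ respectively. Put $Y_t=y_\theta(t,X_t)$ and
\[
P_t=B^\top Y_t+\partial_af_0(t,Z_t),\qquad
P'_t=(B')^\top y_{\theta'}(t,X'_t)+\partial_af_0(t,Z'_t).
\]
By \eqref{eq:stabZ} and \eqref{eq:staby},
$|Z'_t-Z_t|+|P'_t-P_t|\le C\eps\sqrt\xi$. By (i) for $\theta'$, the vector
$-P'_t$ is a subgradient of $h$ at $\alpha'_t$. Therefore
\[
h(\alpha'_t)-h(\alpha_t)\le-\la P'_t,\alpha'_t-\alpha_t\ra
\le-\la P_t,\alpha'_t-\alpha_t\ra+C\eps^2\xi .
\]

\emph{Step 3: cancellation.}
Add to this the first-order Taylor expansions of $f_0(t,\cdot)$ at $Z_t$ and of
$g$ at $X_T$, whose remainders are at most $C\eps^2\xi$. The terms in
$\partial_af_0$ cancel, leaving
\begin{align*}
0&\le J(\psi_{\theta'};\theta)-J(\psi_\theta;\theta)\\
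&\le C\eps^2+\sE\bigg[\la Y_T,X'_T-X_T\ra
+\int_0^T\Big(\la\partial_xf_0(t,Z_t),X'_t-X_t\ra
-\la Y_t,B(\alpha'_t-\alpha_t)\ra\Big)\dd t\bigg].
\end{align*}
The process $X'-X$ starts at zero and has derivative
$A(X'-X)+B(\alpha'-\alpha)$. By (ii) and the product rule for $\la Y,X'-X\ra$,
the expression in square brackets equals
$\int_0^T\la X'_t-X_t,\zeta_t\dd W_t\ra$. This has mean zero, because
$\sup_t|X'_t-X_t|$ and $\zeta$ are square integrable.
\end{proof}

\end{document}
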